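# Bounded Response Times for Self-Suspending Real-Time Tasks: The Exact Capacity of Uniprocessor EDF-Like Scheduling and How to Exceed It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real-time task set can be given deadline guarantees only if its response times are bounded. We determine when this is the case for sporadic tasks with dynamic self-suspension on one preemptive processor. Let the tasks be ordered by non-increasing suspension ratio $S_i/T_i$. We show that EDF-Like (EL) scheduling has bounded response times if and only if

$$\sum_{i\le k}\frac{C_i}{T_i}+\frac{S_k}{T_k}\le 1\qquad\text{for all }k.$$

The relative priority points do not matter: Earliest-Deadline-First (EDF), First-In-First-Out (FIFO) and the best task-level fixed-priority order sustain exactly the same task sets.

Other schedulers can sustain more. For deterministic online schedulers, which cannot foresee suspensions, the condition

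$$\sum_{i\le k}\frac{C_i}{T_i}+\prod_{i\le k}\frac{S_i}{C_i+S_i}\le 1\qquad\text{for all }k$$

is necessary, and with strict inequalities it is sufficient. In that case it is enough to round the priority points of any EL scheduler to a sufficiently coarse grid and to break ties by a fixed task order. With respect to bounded response times, EL scheduling has a speedup factor of exactly 2 against these online schedulers when suspensions are not sped up.

## I. Introduction

In real-time systems, tasks release jobs recurrently, and the designer has to bound the time from the release of each job to its completion. Before asking whether such a bound meets a given deadline, one can ask whether any bound exists. For ordinary sporadic tasks on one processor, a bound exists exactly when the total utilization is at most one, and EDF attains this limit [2]. A *self-suspending* job, however, may leave the processor to wait for an accelerator or a device. If all jobs wait at once, the processor idles although work is backlogged. How much capacity is lost in this way depends on the scheduler.

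We consider the *dynamic* self-suspension model, which bounds only the total execution time $C_i$ and the total suspension time $S_i$ of a job. The review by Chen et al. [3] discusses this model, its segmented counterpart, and the flaws found in earlier analyses. For prescribed deadlines, EDF is not optimal [4], and several classical algorithms have no constant speedup factor if suspensions cannot be sped up [5].

For Task-Level Fixed-Priority (TFP) scheduling, sufficient schedulability tests are given in [6] for constrained deadlines and in [7] for arbitrary deadlines. Recent tests for EDF are given in [8], [9]. Günzel, Chen and Chen [1] provided a test for all *EDF-Like* (EL) algorithms, which order jobs by their release time plus a task-specific relative priority point. The choice of these points is explored in [10]. In [1], EL scheduling is placed in the chain

$$\mathrm{TFP}\subseteq\mathrm{EL}\subseteq\mathrm{JFP}\subseteq\mathrm{TDP},$$

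where JFP and TDP denote Job-Level Fixed-Priority and Task-Level Dynamic-Priority scheduling. The experiments in [1] also show that more task sets are accepted as the deadlines grow.

Bounded response times have been studied as bounded tardiness in soft real-time systems. Without suspension, Leontyev and Anderson [11] showed that *window-constrained* schedulers, a class containing EL, lose no capacity. With suspension, the analysis by Liu and Anderson [12] gives the sufficient condition

$$\sum_i C_i/T_i+\max_i S_i/T_i\le 1 \tag{1}$$

for EDF on one processor. Wang et al. [13] stated (1) as a necessary condition in their analysis of EL scheduling, which Frichert et al. [14] recently disproved. To the best of our knowledge, no exact condition has been published, even for EDF.

In this work, we ask: *which inclusions in the above chain still matter when deadlines may be arbitrarily long?* We show that the first one gains nothing and the second one gains up to a factor of two. The third one can gain at most the boundary of a region.

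**Contributions:**

- In Section III, we introduce two load conditions that can be evaluated with $O(n\log n)$ arithmetic operations.
- In Section IV, we prove that the first condition is necessary and sufficient for bounded response times under every EL algorithm and under the best TFP order. The proof gives closed-form response-time bounds. Condition (1) can be off by a factor of $n$ in processor speed.
- In Section V, we prove that the second condition is necessary for every deterministic online algorithm. If it holds strictly, EL scheduling with rounded priority points has bounded response times. We do not decide the case of equality in general.
- In Section VI, we determine the worst-case loss of EL scheduling against online algorithms. It is exactly a factor of 2 in processor speed, or a factor $\lambda^*\approx1.298$ in the inter-arrival times.

The product in the second condition is familiar from stochastic models. It appears in the textbook estimate $1-p^n$ for processor utilization under multiprogramming [15], and in the stability region of Tassiulas and Ephremides [16] for queues with random connectivity. Both rest on independence assumptions. Here the same expression arises as a worst-case value, although suspensions may be coordinated arbitrarily.

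## II. System Model

We consider a set $\mathbb T=\{\tau_1,\dots,\tau_n\}$ of independent sporadic tasks on one preemptive processor. Task $\tau_i=(C_i,S_i,T_i)$ has worst-case execution time $C_i>0$, maximum suspension time $S_i\ge0$ and minimum inter-arrival time $T_i>0$. It releases any number of jobs, at non-negative times that are at least $T_i$ apart. Relative deadlines $D_i$ are mentioned only where needed.

A job is a finite, non-empty sequence of execution and suspension segments of positive length. It executes for at most $C_i$ and suspends for at most $S_i$ time units in total. As in [1], the jobs of a task are processed sequentially.

**Definition 1** (Job States). A job is *active* from its release until its completion, and a task is active while it has an active job. The oldest active job of a task is its *current* job. Only current jobs execute or suspend. A current job that does neither is *pending*.

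Time is continuous, states last for half-open intervals, and a schedule has finitely many state changes in bounded time. Hence the state *just before* a time $t$ is well defined.

An EL algorithm is given by relative priority points $\Pi_1,\dots,\Pi_n\in\mathbb R$. A job of $\tau_i$ released at time $r$ has the *priority point* $r+\Pi_i$. Among the current jobs that are not suspended, one with the smallest priority point is executed, with arbitrary tie-breaking. EDF is the case $\Pi_i=D_i$, and FIFO is the case $\Pi_i=0$.

**Definition 2** (Online Algorithms and Boundedness). A scheduling algorithm is *online* if it is deterministic and its decisions depend only on the task parameters and on the history so far. It need not be work-conserving. We denote by $R_i$ the supremum of the response times of $\tau_i$ over all job sequences. The task set is *bounded* under an algorithm if all $R_i$ are finite.

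In other words, $\mathbb T$ is bounded if it is schedulable for some choice of finite deadlines. We regard TFP, EL, JFP and TDP as classes of online algorithms.

We use the ratios

$$U_i:=\frac{C_i}{T_i},\qquad \sigma_i:=\frac{S_i}{T_i},\qquad q_i:=\frac{S_i}{C_i+S_i}=\frac{\sigma_i}{U_i+\sigma_i},$$

and **index the tasks such that $\sigma_1\ge\dots\ge\sigma_n$.** Let $[k]:=\{1,\dots,k\}$. For $A\subseteq[n]$, we write $U(A):=\sum_{i\in A}U_i$ and $Q(A):=\prod_{i\in A}q_i$, with $U(\emptyset)=0$ and $Q(\emptyset)=1$.

The results do not depend on how a suspension may begin. Our upper bounds use only the totals $C_i$ and $S_i$, so they also hold if a pending job can be suspended at any moment. In our counterexamples, a job suspends only directly after it has been executed.

## III. Two Load Conditions

In this section, we define the two quantities that govern boundedness and show how to evaluate them.

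**Definition 3** (EL Condition and Margin). The task set satisfies the *EL condition* if

$$U([k])+\sigma_k\le1\qquad\text{for all }k\in[n]. \tag{2}$$

Its *margin* is $\varepsilon:=\min_{\emptyset\ne A\subseteq[n]}g(A)$, where $g(A):=1-U(A)-Q(A)$.

Although the margin is a minimum over all subsets, only $2n$ of them have to be examined.

**Lemma 4.** *The minimum defining $\varepsilon$ is attained by a singleton or by a set $[k]$. If $\varepsilon\le0$, it is attained by a set $[k]$.*

*Proof.* Since $U_j=(1-q_j)(U_j+\sigma_j)$, we have for $j\notin B$ that

$$g(B\cup\{j\})-g(B)=(1-q_j)\bigl(Q(B)-U_j-\sigma_j\bigr).$$

Let $A$ attain the minimum, and assume that $|A|\ge2$ or $\varepsilon\le0$. As $g(\emptyset)=0$, neither adding an element to $A$ nor removing one decreases $g$.

For $j\notin A$, this gives $Q(A)\ge U_j+\sigma_j>\sigma_j$. For $i\in A$, it gives $Q(A\setminus\{i\})\le U_i+\sigma_i$, and multiplying by $q_i$ yields $Q(A)\le\sigma_i$. Hence $\sigma_i>\sigma_j$ for all $i\in A$ and $j\notin A$, which means that $A=[k]$ for some $k$. ∎

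Consequently, $\varepsilon\ge0$ holds if and only if $U([k])+Q([k])\le1$ for all $k\in[n]$. Likewise, $\varepsilon>0$ holds if and only if all these inequalities are strict.

**Example 5.** Consider two tasks with parameters $(5,5,14)$. Condition (2) fails, since $\frac{10}{14}+\frac5{14}>1$. The margin is $\varepsilon=\min\{\frac17,\frac1{28}\}>0$. By the results below, this task set is unbounded under every EL algorithm and bounded under a JFP algorithm.

## IV. Exact Test for EL Scheduling Algorithms

In this section, we prove that (2) characterizes boundedness under EL scheduling. In Section IV-A, we construct an analysis window of at most $n$ parts, in each of which only one task has its suspension counted. In Section IV-B, we bound the suspension and execution in the window and obtain the response-time bound of Theorem 10. Section IV-C proves necessity and concludes with Theorem 14.

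### A. Construction of the Analysis Window

We fix an EL schedule and a time horizon $H$ after the first release. If $\tau_i$ is active at $t$, then $\pi_i(t)$ denotes the priority point of its current job. The corresponding value just before $t$ is $\pi_i(t-)$. These values are non-decreasing in $t$. Let

$$M:=\max\{\,t-\pi_i(t-)\;:\;t\le H,\ \tau_i\text{ is active just before }t\,\}.$$

The maximum exists because finitely many jobs are released before $H$. A job that is current at $t<H$ remains current for a short time after $t$. Therefore,

$$\pi_i(t)\ge t-M\qquad\text{whenever $\tau_i$ is active at }t<H. \tag{3}$$

Our goal is to bound $M$ independently of $H$. We extend the window backwards task by task, as is done for fixed priorities in [6]. Here, the tasks are visited in the order of their suspension ratios, whatever their priority points are. We say that $\tau_k$ is *overtaken* if its current job is pending while a task with an index larger than $k$ executes.

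**Definition 6** (Analysis Window). Let the time $t_0$ and the task $\tau_{k_0}$ attain $M$. For $a=0,1,\dots$, let $t_{a+1}\le t_a$ be the earliest time such that $\tau_{k_a}$ is active and not overtaken throughout $I_a:=[t_{a+1},t_a)$.

- If $\tau_{k_a}$ is overtaken just before $t_{a+1}$, let $\tau_{k_{a+1}}$ be the task executing just before $t_{a+1}$, and continue.
- Otherwise, $\tau_{k_a}$ is inactive just before $t_{a+1}$. Stop and set $z:=a$.

The construction stops because $k_0<k_1<\cdots$. Each $\tau_{k_a}$ is active just before $t_a$, so the last interval $I_z$ is non-empty. It begins with the release of a job of $\tau_{k_z}$ that is immediately current. We define

$$P_a:=\pi_{k_a}(t_a-)\quad(0\le a\le z),\qquad P_{z+1}:=t_{z+1}+\Pi_{k_z},\qquad \Delta_a:=P_a-P_{a+1}.$$

**Lemma 7.** *For all $a\le z$, we have $\Delta_a\ge0$. Moreover, at every $t\in I_a$:*

1. *$P_{a+1}\le\pi_{k_a}(t)\le P_a$.*
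2. *The current job of $\tau_{k_a}$ is suspended, or the processor executes a job of some $\tau_i$ with $i\le k_a$ whose priority point is at most $P_a$.*

*Proof.* Let $a<z$. Just before $t_{a+1}$, a job with priority point $P_{a+1}$ executes while the current job of $\tau_{k_a}$ is pending. Hence $P_{a+1}\le\pi_{k_a}(t_{a+1}-)$. For $a=z$, we have $P_{z+1}=\pi_{k_z}(t_{z+1})$. In both cases, the monotonicity of $\pi_{k_a}$ gives $\Delta_a\ge0$ and 1).

If the current job of $\tau_{k_a}$ is not suspended at $t$, the processor executes a job with priority point at most $\pi_{k_a}(t)\le P_a$. Its task has index at most $k_a$, since $\tau_{k_a}$ is not overtaken. This proves 2). ∎

### B. Upper Bounds of Suspension and Execution

Let $k:=k_z$. We split the length of the window as $t_0-t_{z+1}=W_S+W_E$. Here $W_S$ is the time during which $\tau_{k_a}$ is suspended in $I_a$, summed over $a$, and $W_E$ is the remaining time. For both terms, we use that a closed interval of length $x\ge0$ contains the priority points of at most $x/T_i+1$ jobs of $\tau_i$.

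**Lemma 8** (Suspension). *We have $W_S\le\sum_{a=0}^z\sigma_{k_a}\Delta_a+\sum_{i\le k}S_i$.*

*Proof.* By part 1) of Lemma 7, at most $\Delta_a/T_{k_a}+1$ jobs of $\tau_{k_a}$ are current during $I_a$. Each of them suspends for at most $S_{k_a}$ time units. The claim follows because the indices $k_a$ are distinct and at most $k$. ∎

For the execution, we count the jobs of each task over the whole window at once. In this way, the backlog of a task is charged only once.

**Lemma 9** (Execution). *We have*

$$W_E\le\sum_{a=0}^zU([k_a])\,\Delta_a+U([k-1])\,(M+\Pi_k)+\sum_{i\le k}C_i .$$

*Proof.* By part 2) of Lemma 7, the time $W_E$ consists of execution of the tasks $\tau_1,\dots,\tau_k$. For $i\le k$, let $a(i)$ be the smallest $a$ with $k_a\ge i$. Task $\tau_i$ contributes only in intervals $I_a$ with $a\ge a(i)$. Its contributing jobs therefore have priority points of at most $P_{a(i)}$.

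These jobs are current at some time in $[t_{z+1},H)$. By (3), their priority points are at least

$$t_{z+1}-M=P_{z+1}-(M+\Pi_k).$$

Applying (3) to $\tau_k$ at time $t_{z+1}$ shows that $M+\Pi_k\ge0$. Thus $\tau_i$ contributes at most

$$U_i\,(P_{a(i)}-P_{z+1})+U_i\,(M+\Pi_k)+C_i .$$

For $i=k$, the middle term can be dropped, because $\pi_k(t_{z+1})=P_{z+1}$. Finally,

$$\sum_{i\le k}U_i\,(P_{a(i)}-P_{z+1})=\sum_{i\le k}U_i\sum_{a:\,k_a\ge i}\Delta_a=\sum_{a=0}^zU([k_a])\,\Delta_a .$$

Summing the contributions proves the lemma. ∎

**Theorem 10** (Response-Time Bound). *Assume that (2) holds, and let*

$$\rho_k:=\frac{\sum_{i\le k}(C_i+S_i)}{1-U([k-1])}\qquad(k\in[n]).$$

*Under EL scheduling with arbitrary relative priority points, every task satisfies*

$$R_i\le\Pi_i+\max_{k\in[n]}\,(\rho_k-\Pi_k).$$

*Proof.* The denominators are positive, since (2) gives $1-U([k-1])\ge U_k>0$. Consider the analysis window and let $k=k_z$. From $t_0=M+P_0$ and $t_{z+1}=P_{z+1}-\Pi_k$, we obtain

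$$M+\Pi_k+\sum_{a=0}^z\Delta_a=W_S+W_E .$$

We apply Lemmas 8 and 9 to the right-hand side. The resulting coefficient of $\Delta_a$ is $\sigma_{k_a}+U([k_a])$, which is at most 1 by (2). Since $\Delta_a\ge0$, it follows that

$$M+\Pi_k\le U([k-1])\,(M+\Pi_k)+\sum_{i\le k}(C_i+S_i),$$

that is, $M\le\rho_k-\Pi_k$.

As $H$ was arbitrary, (3) shows that no current job is ever more than $\max_k(\rho_k-\Pi_k)$ time units past its priority point. The same holds for the other active jobs, whose priority points are larger. ∎

The bound also yields a sufficient test for given deadlines.

**Corollary 11.** *If (2) holds and $D_k\ge\rho_k$ for all $k$, then EDF meets all deadlines.*

*Proof.* Apply Theorem 10 with $\Pi_k=D_k$. ∎

**Example 12.** Let $\tau_i=(1,n-i,n)$ for $i\in[n]$. The total utilization is 1, and (2) holds with equality for every $k$. The task set is therefore bounded under every EL algorithm. Condition (1) accepts it only on a processor that is at least $n$ times as fast.

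For $n=2$, Corollary 11 shows that EDF meets the deadlines $D_1=2$ and $D_2=6$. Both tests of [1] reject this task set under EDF. In their notation, $\widetilde R_1\ge2$ forces $\widetilde R_2\ge6$ and then $\widetilde R_1\ge3$ for the fixed window. For the variable window, it forces $\widetilde R_2^a\ge4>T_2$ for all $a$. Corollary 11 is aimed at long deadlines, and we do not claim that it dominates those tests.

### C. Necessity

Under EL scheduling, a job with a late priority point obtains the processor only when no earlier job can use it. If jobs save their suspension time for exactly these moments, they all suspend together.

**Proposition 13.** *If (2) is violated, then $\mathbb T$ is unbounded under every EL algorithm.*

*Proof.* Let $U([k])+\sigma>1$ with $\sigma:=\sigma_k$. Each task $\tau_i$ with $i\le k$ releases jobs at $0,T_i,2T_i,\dots$, and each of these executes for exactly $C_i$ time units. The other tasks release no jobs. If $\sigma=0$, the processor is overloaded and we are done. Otherwise, choose $\eta\in(0,1)$ with

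$$\sigma+(1-\eta)\,U([k])>1 .$$

*Construction.* We determine the suspensions along the schedule, using a clock $v(t)$ with $v(0)=\max_i\Pi_i$. A job is *open* at $t$ if its priority point is at most $v(t)$. A *gap* is a maximal interval in which no active job is open. The clock advances at rate $1/\sigma$ during gaps and stands still otherwise.

Once a job of $\tau_i$ has executed for $2^{-j}\eta C_i$ time units within the $j$-th gap ($j=1,2,\dots$), it suspends until that gap ends. There are no other suspensions.

Outside gaps, no job is suspended and some current job is open, so the algorithm executes an open job. Hence a job executes for at most $\eta C_i$ time units before it is open. It can finish only when it is open, and no job finishes during a gap.

The end of a gap is thus known at its beginning: it is the first time at which an unfinished job is both released and open. Between two gaps at least one job finishes, so bounded intervals contain finitely many gaps. Moreover, $v(t)\to\infty$. Otherwise, only finitely many jobs would become open, and the total time both inside and outside gaps would be finite. Every job therefore becomes open and has finitely many segments.

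*Suspension time.* The first job of each task is open from the start and never suspends. A later job of $\tau_i$ with priority point $\pi$ suspends only in gaps, after its predecessor has finished and before it is open itself. At such times, $\pi-T_i\le v(t)<\pi$. Its total suspension time is thus at most $\sigma T_i\le S_i$, and the job sequence is valid.

*Unboundedness.* Assume that all response times are at most $R$, and let $t\ge R$. All jobs released in $[0,t-R]$ are finished by time $t$. Their execution outside gaps takes at least $(1-\eta)U([k])(t-R)$ time units. The last such job of $\tau_1$ is open, so $v(t)\ge t-R-T_1+\Pi_1$. The gaps in $[0,t)$ have total length $\sigma\,(v(t)-v(0))$. Together,

$$t\ge\sigma\,\bigl(t-R-T_1+\Pi_1-v(0)\bigr)+(1-\eta)\,U([k])\,(t-R).$$

For large $t$, this contradicts the choice of $\eta$. ∎

**Theorem 14** (Exact Test). *The following statements are equivalent:*

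1. *Condition (2) holds.*
2. *$\mathbb T$ is bounded under every EL algorithm.*
3. *$\mathbb T$ is bounded under some EL algorithm.*
4. *$\mathbb T$ is bounded under TFP scheduling where a smaller index means a higher priority.*
5. *$\mathbb T$ is bounded under some TFP algorithm.*

*Proof.* Statements 1), 2) and 3) are equivalent by Theorem 10 and Proposition 13, and 4) trivially implies 5).

For 5) ⇒ 3), we use Proposition 3 of [1]. It states that if $K_j$ bounds the response time of the task with the $j$-th highest TFP priority, then the EL algorithm that assigns $K_1+\dots+K_j$ to this task produces the same schedule.

For 1) ⇒ 4), assume by induction that $R_1,\dots,R_{k-1}$ are finite. Consider the $h$-th job of $\tau_k$ in a maximal interval in which $\tau_k$ is active, and let $s$ be the start of that interval. If this job is active at time $t$, then

$$t-s\le h\,(C_k+S_k)+\sum_{i<k}\bigl(U_i\,(t-s+R_i)+C_i\bigr).$$

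By (2), we have $C_k+S_k\le(1-U([k-1]))\,T_k$. Hence $t-s\le hT_k+c$, where

$$c:=\frac{\sum_{i<k}(U_iR_i+C_i)}{1-U([k-1])}.$$

The job is released no earlier than $s+(h-1)T_k$, so $R_k\le T_k+c$. ∎

## V. Capabilities and Limitations of Online Scheduling

We now drop the restriction to EL algorithms. In Section V-A, we show that no online algorithm can handle a negative margin. In Section V-B, we show that a JFP algorithm can handle every positive margin.

### A. A Limit for All Online Algorithms

Fix an online algorithm, a number $\eta>0$, and a set $A$ of $m\ge1$ tasks with $S_i>0$ for all $i\in A$. Let $\kappa_i:=S_i/C_i$, so that $q_i=\kappa_i/(1+\kappa_i)$. We denote by $\kappa^-$ and $\kappa^+$ the smallest and largest $\kappa_i$ in $A$, and by $C^-$ the smallest $C_i$ in $A$.

The idea is to follow each short piece of execution of $\tau_i$ by a suspension that is $\kappa_i$ times as long. During this suspension, the remaining tasks behave in the same way on a finer time scale. To fix the scales, let $\ell_0:=1$. For $d=0,\dots,m-1$, choose $\delta_d>0$ so small that

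$$\delta_d\left(\kappa^++2m+\frac{m\ell}{C^-}\right)\le\eta\,\ell\qquad\text{for all }\ell\ge\ell_d, \tag{4}$$

and set $\ell_{d+1}:=\kappa^-\delta_d$.

The tasks in $A$ release jobs periodically from time 0, each with execution time exactly $C_i$. The other tasks release no jobs. The suspensions are determined along the schedule as follows.

**Definition 15** (Episodes). An *episode* is a time interval together with a set $B\subseteq A$, such that the tasks in $A\setminus B$ are suspended throughout the interval. Its *depth* is $d=m-|B|$. The root episode is $[0,\infty)$ with $B=A$.

The *own time* of an episode is the part not covered by its sub-episodes. The execution that a job receives in this own time is divided into consecutive *chunks* of $\delta_d$ time units.

Suppose that a job of $\tau_i$ completes a chunk, that it still has execution left, and that at least $\kappa_i\delta_d$ time units of the episode remain. Then the job suspends for $\kappa_i\delta_d$ time units, and this interval is a *sub-episode* with the set $B\setminus\{i\}$. There are no other suspensions.

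Each suspension of a job belongs to a different chunk of that job. Thus the job has finitely many segments and suspends for at most $\kappa_iC_i=S_i$ time units. If the algorithm never completes a job, we place its remaining execution in its last segment. This defines a valid job sequence. Since the algorithm is online, it reproduces the constructed schedule on this sequence.

**Lemma 16.** *Consider an episode other than the root, with set $B$ and length $\ell$, or an initial part $[0,\ell)$ of the root, with $B=A$ and $\ell\ge1$. In this interval, the processor executes for at most*

$$\bigl(1-Q(B)+|B|\eta\bigr)\,\ell$$

*time units.*

*Proof.* We use induction on $|B|$. If $B=\emptyset$, all tasks in $A$ are suspended and the claim holds. Otherwise, let $d$ be the depth and $\delta:=\delta_d$. By construction, $\ell\ge\ell_d$.

A *pair* consists of a chunk of this episode and the sub-episode that it triggers, provided that the sub-episode ends within the considered interval. A pair of $\tau_i$ occupies $(1+\kappa_i)\delta$ time units. We have $\kappa_iQ(B\setminus\{i\})=(1+\kappa_i)Q(B)$. By the induction hypothesis, the execution in the pair is therefore at most

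$$\delta+\bigl(1-Q(B\setminus\{i\})+(|B|-1)\eta\bigr)\kappa_i\delta\;\le\;\bigl(1-Q(B)+(|B|-1)\eta\bigr)(1+\kappa_i)\,\delta .$$

The first factor on the right is non-negative and does not depend on the task chosen by the algorithm. Different pairs occupy disjoint times. Hence all pairs together contain at most $(1-Q(B)+(|B|-1)\eta)\,\ell$ units of execution.

It remains to bound the execution outside pairs. The last $\kappa^+\delta$ time units of the interval contribute at most $\kappa^+\delta$. Every sub-episode that begins earlier belongs to a pair. So does every chunk that is completed earlier, unless it finishes its job. In this earlier part, each job therefore contributes at most $\delta$.

At most $\ell/C^-+2$ jobs of each task execute in the interval, since all but the first and the last are executed completely. By (4), the execution outside pairs is at most $\eta\ell$. Adding both bounds proves the lemma. ∎

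**Theorem 17** (Necessary Condition). *If $\varepsilon<0$, then $\mathbb T$ is unbounded under every online algorithm.*

*Proof.* Let $U(A)+Q(A)>1$. If $Q(A)=0$, the tasks in $A$ overload the processor. Otherwise, apply the construction with $m\eta<U(A)+Q(A)-1$. If all response times are at most $R$, the processor executes for at least $U(A)(\ell-R)$ time units during $[0,\ell)$. For large $\ell$, this contradicts Lemma 16. ∎

The proof remains valid if the algorithm knows all release times and total execution times in advance, and learns the length of each suspension when it begins.

### B. EL Scheduling with Rounded Priority Points

**Definition 18** (Rounded EL Scheduling). Let $\Pi_1,\dots,\Pi_n$ be relative priority points and let $F>0$. Under *Rounded EL* (REL) scheduling, a job of $\tau_i$ released at time $r$ has the priority point

$$F\left\lfloor\frac{r+\Pi_i}{F}\right\rfloor .$$

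Ties between different tasks are broken by a fixed order of the tasks. In all other respects, jobs are scheduled as under EL.

REL is a JFP algorithm. Its purpose is to keep the priority order of the tasks unchanged over many consecutive jobs. The following lemma shows that every fixed order guarantees the same total progress.

**Lemma 19.** *Consider an interval of length $\ell$ in which all tasks of $A$ are active. Assume that their current jobs have higher priority than the current jobs of all other tasks, and that the priority order among the tasks of $A$ does not change. If $N_i$ jobs of $\tau_i$ are current at some time in the interval, then*

$$\sum_{i\in A}N_iC_i\ge(1-Q(A))\,\ell .$$

*Proof.* For $i\in A$, let $Y_i$ be the sum of $N_jC_j$ over the tasks $j\in A$ that have higher priority than $\tau_i$. The current job of $\tau_i$ is pending only while one of these tasks executes. Hence $\ell\le N_i(C_i+S_i)+Y_i$, which gives $N_iC_i\ge(1-q_i)(\ell-Y_i)$. Equivalently,

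$$\ell-Y_i-N_iC_i\le q_i\,(\ell-Y_i).$$

Applying this inequality to the tasks of $A$ in priority order yields $\ell-\sum_{i\in A}N_iC_i\le Q(A)\,\ell$. ∎

The lemma counts partly processed jobs in full, so each change of the order causes a bounded error. A large $F$ makes these changes rare. For the rest of this section, we assume $\varepsilon>0$ and $F\ge nC/\varepsilon$, where $C:=\sum_iC_i$. We define

$$w_i:=U_i+\frac CF,\qquad K:=(n+1)\,C,\qquad G:=F+\max_i\Pi_i-\min_i\Pi_i .$$

With $w(A):=\sum_{i\in A}w_i$, every non-empty set $A$ satisfies

$$w(A)\le U(A)+\varepsilon\le1-Q(A)\le1. \tag{5}$$

Fix an REL schedule. The *age* $\alpha_i(t)$ of $\tau_i$ is the time since the release of its current job, or $0$ if $\tau_i$ is inactive. Let

$$Z_A(t):=\sum_{i\in A}w_i\,\alpha_i(t).$$

These functions are piecewise linear and right-continuous. They vanish at time 0 and jump only downwards.

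A non-empty set $A$ *leads* at time $t$ if every $i\in A$ satisfies $\alpha_i(t)>0$, and $\alpha_i(t)\ge\alpha_j(t)+G$ for all $j\notin A$.

**Lemma 20.** *If $A$ leads throughout $[s,t)$, where $s<t$, then $Z_A(t-)<Z_A(s)+K$.*

*Proof.* All tasks of $A$ are active during $[s,t)$. Before rounding, the priority points of their current jobs are smaller by at least $F$ than those of all other current jobs. After rounding, they are still strictly smaller.

For $i\in A$, let $x_i$ be the difference between the release times of the last and the first current job of $\tau_i$ in $[s,t)$. The rounded priority point of the current job of $\tau_i$ changes fewer than $x_i/F+1$ times. Cutting $[s,t)$ at all these changes gives

$$N<n+1+\sum_{i\in A}\frac{x_i}{F}$$

pieces, and Lemma 19 applies to each of them.

At most $x_i/T_i+1$ different jobs of $\tau_i$ are current in $[s,t)$. Each of the $N-1$ cuts causes at most one of them to be counted again. The values $N_i$ of all pieces thus sum to at most $x_i/T_i+N$. With (5), we obtain

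$$w(A)(t-s)\le(1-Q(A))(t-s)\le\sum_{i\in A}U_ix_i+NC<\sum_{i\in A}w_ix_i+K .$$

The claim follows from $Z_A(t-)-Z_A(s)=\sum_{i\in A}w_i\,(t-s-x_i)$. ∎

To derive a response-time bound, we maintain one invariant for every subset of the tasks. This technique is taken from the tardiness analyses of global EDF by Yang and Anderson [17] and by Tang, Voronov and Anderson [18]. The quadratic form of the invariant follows [18].

**Theorem 21** (Sufficient Condition). *Let $\varepsilon>0$, $F\ge nC/\varepsilon$ and $U_{\min}:=\min_iU_i$. Under REL scheduling with arbitrary relative priority points, every task satisfies*

$$R_i\le\frac{G}{U_{\min}}+\frac{2K}{U_{\min}^2}.$$

*Proof.* Let

$$\gamma:=\frac{G}{2U_{\min}}+\frac{K}{U_{\min}^2},\qquad\beta(A):=\gamma\,w(A)\,\bigl(2-w(A)\bigr).$$

We show that $Z_A(t)<\beta(A)$ for all non-empty $A$ and all $t\ge0$. For $A=\{i\}$, this gives $\alpha_i(t)<2\gamma$, which proves the theorem.

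The invariant holds at time 0, since $\beta(A)>0$ by (5). Assume that it fails at some time. By right-continuity, there is a first such time $t^*>0$. Let $A$ be a set with $Z_A(t^*)\ge\beta(A)$.

First, we show that $A$ leads at every $t<t^*$ with $Z_A(t)\ge\beta(A)-K$. At such a time, $Z_B(t)\le\beta(B)$ holds for all sets $B$, including the empty set. Let $\theta:=2\gamma(1-w(A))$, which is non-negative by (5). For $i\in A$ and $j\notin A$, we have

$$\begin{aligned}
w_i\,\alpha_i(t)&\ge\beta(A)-K-\beta(A\setminus\{i\})=w_i\,(\theta+\gamma w_i)-K,\\
w_j\,\alpha_j(t)&\le\beta(A\cup\{j\})-\beta(A)+K=w_j\,(\theta-\gamma w_j)+K .
\end{aligned}$$

Every $w\ge U_{\min}$ satisfies $\gamma w-K/w\ge G/2$. Hence $\alpha_i(t)\ge\theta+G/2>0$ and $\alpha_j(t)\le\theta-G/2$, so $A$ leads at $t$.

Second, we derive a contradiction. No set leads at time 0, so $Z_A(0)<\beta(A)-K$. Since $Z_A$ jumps only downwards, $Z_A(t^*-)\ge\beta(A)$. Let

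$$s:=\sup\{\,t<t^*:Z_A(t)<\beta(A)-K\,\}.$$

Then $s<t^*$. By right-continuity and the absence of upward jumps, $Z_A(s)=\beta(A)-K$. By the first step, $A$ leads throughout $[s,t^*)$. Lemma 20 now gives $Z_A(t^*-)<\beta(A)$, a contradiction. ∎

For the task set of Example 5, the grid size $F=560$ suffices. We have not optimized the constants, and the guaranteed response time grows like $1/\varepsilon$ as the margin vanishes.

## VI. Comparison of the Scheduling Classes

In this section, we answer the question from Section I and quantify the loss of EL scheduling. For a class $X$ of online algorithms, let $\mathcal B(X)$ be the family of task sets that are bounded under some algorithm in $X$.

**Corollary 22.** *We have*

$$\mathcal B(\mathrm{TFP})=\mathcal B(\mathrm{EL})\subsetneq\mathcal B(\mathrm{JFP})\subseteq\mathcal B(\mathrm{TDP}),$$

*and the last two families can differ only in task sets with $\varepsilon=0$. A task set that is bounded under some online algorithm belongs to $\mathcal B(\mathrm{JFP})$ once all $T_i$ are multiplied by any factor greater than 1.*

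*Proof.* The equality is Theorem 14, and the inclusions follow from those of the classes. Example 5 and Theorem 21 give strictness. Task sets with $\varepsilon>0$ lie in $\mathcal B(\mathrm{JFP})$ by Theorem 21. Those with $\varepsilon<0$ are unbounded under all online algorithms by Theorem 17. Finally, enlarging all $T_i$ decreases every $U_i$ and leaves every $q_i$ unchanged, so it turns $\varepsilon\ge0$ into $\varepsilon>0$. ∎

We measure the size of the strict inclusion in two ways. Running at *speed* $s$ replaces every $C_i$ by $C_i/s$ and leaves $S_i$ and $T_i$ unchanged. *Stretching* by $\lambda$ replaces every $T_i$ by $\lambda T_i$, which for boundedness is the same as speeding up both execution and suspension by $\lambda$. Let

$$\lambda^*:=\max_{y>0}\,(1-e^{-y})\left(1+\frac1y\right)\approx1.298 .$$

**Theorem 23** (Loss of EL Scheduling). *Let $\mathbb T$ be bounded under some online algorithm. Then $\mathbb T$ is bounded under every EL algorithm at speed 2, and also at the original speed after stretching by $\lambda^*$. Neither constant can be reduced, even if $\mathbb T$ is bounded under REL scheduling and the EL priority points are chosen optimally.*

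*Proof.* For $x\in(0,1)$, let $\varphi(x):=x/(-\ln(1-x))$. From

$$-\ln(1-x)=\sum_{j\ge1}\frac{x^j}{j}\ge\sum_{j\ge1}\frac{x^j}{2^{j-1}}=\frac{x}{1-x/2},$$

we obtain $x/2+\varphi(x)\le1$. Substituting $x=1-e^{-y}$ shows that $\lambda^*$ is the maximum of $x+\varphi(x)$.

*Upper bounds.* Fix $k$ and let $x:=U([k])$. By Theorem 14, it suffices to show that $x/2+\sigma_k\le1$ and $x+\sigma_k\le\lambda^*$. Theorem 17 gives $x+Q([k])\le1$, which settles the case $\sigma_k=0$. Otherwise, all $i\le k$ satisfy

$$q_i=\frac1{1+U_i/\sigma_i}\ge e^{-U_i/\sigma_k}.$$

Hence $x+e^{-x/\sigma_k}\le1$. This means that $x<1$ and $\sigma_k\le\varphi(x)$, and both inequalities follow.

*Tightness.* Let $x\in(0,1)$ and $0<\sigma<\varphi(x)$, and consider $n$ identical tasks $(x/n,\sigma,1)$. For a set $A$ of size $k$, we have

$$g(A)=1-\frac{kx}{n}-\left(1+\frac{x}{n\sigma}\right)^{-k}.$$

This expression is concave in $k$ and vanishes at $k=0$. Its value at $k=n$ tends to $1-x-e^{-x/\sigma}>0$ as $n\to\infty$. For large $n$, we thus have $\varepsilon>0$, and the task set is bounded under REL scheduling.

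By Theorem 14, every EL algorithm needs a speed of at least $x/(1-\sigma)$, or a stretch of at least $x+\sigma$. Let $\sigma\to\varphi(x)$. The required stretch approaches $\lambda^*$ for the maximizing $x$. Since $\varphi(x)=1-x/2+O(x^2)$, the required speed approaches 2 as $x\to0$. ∎

Table I shows that the difference is already visible for two tasks. For $n$ identical tasks with suspension ratio $\sigma$, the EL limit on the total utilization is $1-\sigma$. The online limit is the positive solution $x$ of $x+(1+x/(n\sigma))^{-n}=1$.

**Table I.** Supremum of the total utilization with bounded response times, for $n$ identical tasks.

| Suspension ratio $\sigma$ | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|
| TFP and EL, any $n$ | 0.750 | 0.500 | 0.250 | 0.100 |
| REL and best online, $n=2$ | 0.866 | 0.618 | 0.323 | 0.132 |
| REL and best online, $n\to\infty$ | 0.980 | 0.797 | 0.454 | 0.193 |

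## VII. Conclusion

In this work, we determine which dynamic self-suspending task sets have bounded response times under uniprocessor EL scheduling. The relative priority points influence the response-time bounds, but not whether bounds exist. No EL algorithm sustains more than fixed priorities ordered by suspension ratio. Rounding the priority points removes this limitation and reaches the capacity of all deterministic online algorithms, up to its boundary.

Task sets that have margin exactly zero and violate (2) remain undecided for JFP and TDP scheduling. Moreover, Theorem 17 relies on many short suspensions that the scheduler cannot foresee. It does not cover clairvoyant schedulers or models that limit the number of suspensions per job.
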